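# Web Transparency with Reusable Accounts: Designs, Limits, and Tradeoffs

Claude

*Autonomous unpublished manuscript*

Audits of online targeting are limited by the cost of opening test accounts. Ducoffe, Lécuyer, Chaintreau and Geambasu showed that, under low enough noise, $O(\ln N)$ observations identify a targeting rule that is a monotone DNF of fixed size $s$ and width $w$ over $N$ inputs. That many observations are necessary. However, one account can be observed, given more inputs, and observed again. We ask how many accounts are needed when inputs can be added but never removed, and the same accounts must serve $M$ outputs.

We answer this up to constant factors for fixed $s,w$ and known noise levels, when $M$ and the inverse error probability are polynomially bounded in $N$. With $L$ observations per account, an adaptive tool needs order $\lceil\ln N/\ln(L+1)\rceil$ accounts plus a second term. Depending on $(s,w)$, that term vanishes, is doubly logarithmic, or is logarithmic in $\min(N,M)$. It is logarithmic exactly when $s,w\ge2$. In that case we also find the optimal dependence on $s$ and $w$, up to an absolute constant, for non-adaptive tools with unlimited observations, large $M$, and much larger $N$. The proof rests on an inequality for arbitrary families of linear orders.

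## 1. QUICK OVERVIEW

**A primer on account reuse.**

A transparency tool such as XRay [7] places inputs (emails, searches) in test accounts and records which outputs (ads, recommendations) appear. Ducoffe et al. [4] name the creation of accounts and the growing number of outputs as obstacles to scaling. Their theorems count observations for a single output. Three considerations separate that count from the number of accounts.

1. *Reuse:* The moment at which an ad first appears in a growing account can reveal $\log_2N$ bits. Counting bits therefore does not rule out a constant number of accounts.
2. *Irreversibility:* An auditor cannot trust a service to forget an input, so an account's content should only grow.
3. *Sharing:* Each observation reports on all outputs, but a schedule that suits one output may be useless for another.

**Earlier work.**

With one observation per account, identification is the problem of learning a hidden hypergraph [1]. The closest model with reuse is cascaded group testing, due to Mirza, Karamchandani and Balachandran [9]. In our terms it has $w=1$, one output, no noise and unlimited observations. They show that $s$ adaptive tests suffice, and that zero-error non-adaptive testing takes $\Theta(\ln\ln N)$ tests for $s=3$. McMorrow, Karamchandani and Jaggi [8] use random orders in the small-error version.

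The growth rates $1$, $\ln\ln n$ and $\ln n$ are classical for families of permutations [11, 5, 6]. In particular, Basavaraju et al. [2] show that separating all pairs of disjoint $r$-subsets of $[n]$ takes $\Omega(4^r r^{-1/2}\ln n)$ orders for large $n$.

**New findings.**

Theorem 1 gives the joint dependence on inputs, outputs, observations and error. It shows how far reuse can improve the guarantee of [4]. Take one output, error $\varepsilon/N$ for fixed $\varepsilon$, and $N^{\Omega(1)}$ observations per account. Then:

- A non-adaptive tool needs only $O(\ln\ln N)$ accounts for pure ORs or pure ANDs.
- A non-adaptive tool still needs $\Omega(\ln N)$ accounts once $s,w\ge2$.
- An adaptive tool needs only $O(1)$ accounts, but this advantage disappears with $N^{\Omega(1)}$ outputs.

Theorem 2 measures the cost of complex targeting in terms of $s$ and $w$. Its lower bounds come from Theorem 3, which says that no family of orders separates random tuples much better than independent random orders do. Unlike the bound of [2], it controls the *fraction* of unseparated tuples, and its exponent is tight up to an absolute constant for unequal tuple sizes as well.

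## 2. PROBLEM FORMULATION & RESULTS

There are $N\ge2$ inputs and $M\ge1$ outputs. Output $h$ has an unknown targeting function $f_h:2^{[N]}\to\{0,1\}$. It is a monotone DNF with at most $s$ terms of at most $w$ inputs each, where constants are allowed. Its *relevant* inputs are those in its minimal terms. There are at most $k:=sw$ of them.

**Accounts and observations.**

An account starts empty. The tool may add inputs to it or observe it. Observing an account with content $C$ returns one bit per output. Conditionally on the past, bit $h$ equals 1 with probability at least $p_{\rm in}$ if $f_h(C)=1$, and at most $p_{\rm out}$ otherwise. The tool knows $s$, $w$ and $p_{\rm in}>p_{\rm out}$. This is the oracle of [4], extended to growing accounts and several outputs.

A tool observes each account at most $L$ times. It must return all $M$ functions with probability at least $1-\delta$, where $0<\delta\le1/4$. It is *non-adaptive* if its schedule, which may be random, does not depend on the answers. Let $A_{\rm ad}$ and $A_{\rm na}$ be the least worst-case numbers of accounts for adaptive and non-adaptive tools. Put

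$$
\ell=\left\lceil\frac{\ln N}{\ln(L+1)}\right\rceil,\qquad
g(n)=\begin{cases}0& s+w\le3,\\ \ln\ln(3n)&\min(s,w)=1,\ \max(s,w)\ge3,\\ \ln n& s,w\ge2.\end{cases}
$$

**THEOREM 1.** *Fix $s,w\ge1$, $p_{\rm in}>p_{\rm out}$ and $c\ge1$. For all $L\ge1$ and all $N,M,\delta$ with $M/\delta\le N^c$,*

$$
A_{\rm ad}=\Theta\big(\ell+g(\min(N,M))\big),\qquad
A_{\rm na}=\Theta\big(\ell+g(\min(N,M/\delta))\big).
$$

*The constants depend only on the fixed parameters. The lower bounds hold even without noise.*

For the dependence on $s$ and $w$, write

$$
B=\binom{s+w}{w},\qquad P=\frac{sw}{s+w}B=\frac{(s+w-1)!}{(s-1)!\,(w-1)!}.
$$

**THEOREM 2.** *Let $s,w\ge2$, and allow unlimited observations. The following hold with absolute constants.*

*(a) $A_{\rm na}\le P\,(\ln(M/\delta)+sw+2)$.*

*(b) If $M/\delta\ge B^{10}$ and $N\ge(M/\delta)^P$, then $A_{\rm na}=\Omega(P\ln(M/\delta))$.*

*(c) If $\min(N,M)\ge B^{10}$, then $A_{\rm ad}=\Omega(B\ln\min(N,M))$.*

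Thus $A_{\rm na}=\Theta(P\ln(M/\delta))$ when $M/\delta\ge2^{10sw}$ and $N\ge(M/\delta)^P$. For adaptive tools with $\delta=1/4$ and $N\ge M\ge2^{10sw}$, parts (a) and (c) differ by a factor $O(\min(s,w))$. We do not close that gap.

For tuples $X,Y$ and a linear order, write $X<Y$ if every entry of $X$ strictly precedes every entry of $Y$.

**THEOREM 3.** *Fix any $t$ linear orders on $[n]$. Draw a $p$-tuple $X$, a $q$-tuple $Y$ and a point $z$, with all entries independent and uniform. Put $D=\binom{p+q}{p}$.*

*(a) If $p,q\ge1$, then $\Pr[\text{no order has }X<z<Y]\ge2^{-50t/((p+q+1)D)}$.*

*(b) If $p,q\ge2$, then $\Pr[\text{no order has }X<Y]\ge2^{-400t/D}$.*

Independent random orders, with $n\to\infty$, show that both exponents are optimal up to the numerical constants.

## 3. DESIGNS THAT SAVE ACCOUNTS

This section proves the upper bounds of Theorem 1. The letter $C$ denotes sufficiently large constants that depend only on the fixed parameters.

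We use two standard random constructions.

*Codes.* Let $0<\eta<1$, $Q\ge4^{1/\eta}$ and $t\ge(4/\eta)\ln n/\ln Q$. Then there are $n$ words in $[Q]^t$, any two of which agree in fewer than $\eta t$ positions. Indeed, two random words fail with probability at most $2^tQ^{-\eta t}\le n^{-2}$.

*Patterns.* Put $\gamma=3^{-2k}/2$, and fix an alphabet of size 2 or 3. If $t\ge C\ln(2m)$, there are $t$ maps from $[m]$ to the alphabet such that every assignment to at most $2k$ points is realized by at least $\gamma t$ maps. This follows from Chernoff's bound and a union bound.

**Ordering buckets in few stages.**

Inputs will be grouped into $n$ buckets. The main case of the next lemma adapts the lexicographic construction of Hajnal and Spencer [11]; see also [6]. We compress each position to one bit to keep the number of stages small.

**LEMMA 1.** *Let $n\ge2$, let $Q\ge16$ be a power of two, and let $t\ge C(1+\ln n/\ln Q+g(n))$. There are maps $\rho_1,\dots,\rho_t:[n]\to[Q]$ with the following property.*

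*(i) If $\min(s,w)=1$: for every bucket $a$ and every set of at most $k-1$ other buckets, at least $\gamma t$ maps put $a$ strictly below all of them, and at least $\gamma t$ put it strictly above.*

*(ii) If $s,w\ge2$: every assignment of values in $\{1,2,3\}$ to at most $k$ buckets is realized by at least $\gamma t$ maps.*

*Proof.* Part (ii) is the pattern construction. For (i) with $k\le2$, take a code of length $\lfloor t/2\rfloor$ with $\eta=1/2$, and use each coordinate together with its reversal. Any bucket is then below any other in at least $t/8$ maps.

For (i) with $k\ge3$, let $r=\min(\log_2Q,\lceil\log_2n\rceil)$. Name the buckets by distinct words in $\Sigma^r$, where $|\Sigma|=\lceil n^{1/r}\rceil$. Since

$$\ln(2r|\Sigma|)=O(1+\ln n/\ln Q+\ln\ln(3n)),$$

there are $t$ pattern maps $\xi_j:[r]\times\Sigma\to\{0,1\}$. Let $\rho_j(a)-1$ have binary digits $\xi_j(1,a_1),\dots,\xi_j(r,a_r)$, most significant first.

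For each competing bucket $b$, let $i$ be the first position where $b$ differs from $a$. Require $\xi_j(i,a_i)=0$ and $\xi_j(i,b_i)=1$. These at most $2k$ requirements are consistent, and they imply $\rho_j(a)<\rho_j(b)$ for every competitor. The complementary requirements give the reverse inequalities. ∎

**One batch of accounts.**

We may assume that $L$ exceeds a large constant $L_0$. Otherwise, we simulate an account observed $L_0$ times by $L_0$ accounts observed once, which changes the bound by a constant factor.

The decoder below uses the agreement test from traitor tracing [3].

**LEMMA 2.** *Let $\phi:[N]\to[n]$ assign inputs to buckets, with $2\le n\le N+1$. A non-adaptive batch of $O(\ell+g(n))$ accounts achieves the following for all outputs, with probability at least $1-\delta/(2k+2)$.*

*(a) It reports only inputs relevant to that output.*

*(b) If bucket $a$ contains a relevant input and every other bucket contains at most one, it reports an input in $a$.*

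*(c) If $\phi$ is injective on the relevant inputs, it returns the targeting function.*

*Proof.* Put $\eta=\gamma/(k(k+3))$. Let $Q$ be the largest power of two with $Q(Q^2+1)\le L$. Then $Q$ is as large as we need, and $\ln Q=\Theta(\ln L)$. Take $t=\lceil C(\ell+g(n))\rceil$, the maps of Lemma 1, and a code $u:[N]\to[Q]^t$ with agreements below $\eta t$.

In account $j$, give input $x$ the label

$$\lambda_j(x)=\big(\rho_j(\phi(x)),\,u_j(x)\big)\in[Q]^2.$$

Observe the empty account $Q$ times. Then go through the labels in lexicographic order, adding the inputs with each label and observing $Q$ times. Process the accounts one after another.

Fix an output with function $f$. Estimate $f$ at each stage by comparing the observed frequency with $(p_{\rm in}+p_{\rm out})/2$. Call an account *misread* if any of its estimates is wrong. By the Azuma–Hoeffding inequality, this has conditional probability at most

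$$(Q^2+1)e^{-Q(p_{\rm in}-p_{\rm out})^2/2}\le(2Q)^{-1/\eta}.$$

So the probability that at least $\eta t$ accounts are misread is at most

$$2^t(2Q)^{-t}=Q^{-t}\le N^{-c}/(2k+2).$$

Since $MN^{-c}\le\delta$, a union bound lets us assume that every output has fewer than $\eta t$ misread accounts.

Majority votes at the empty and full stages recognize constant functions. For nonconstant $f$, the first label at which $f$ becomes 1 in account $j$ is

$$\tau_j=\min_T\max_{x\in T}\lambda_j(x),$$

where $T$ ranges over the minimal terms. Call a relevant input with label $\tau_j$ a *pivot*. Every account has one.

The *score* of an input $x$ is the number of accounts whose estimate of $\tau_j$ equals $\lambda_j(x)$. Report the inputs with score at least $(k+2)\eta t$. In a correctly read account, an irrelevant input can score only where its codeword agrees with that of a relevant input. Its score is therefore at most $(k+1)\eta t$. This proves (a).

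For (b), it suffices to find $\gamma t$ accounts with a pivot in $a$. Some input of $a$ then has score at least $\gamma t/k-\eta t=(k+2)\eta t$.

- If $w=1$, use the accounts that put $a$ below all other buckets containing relevant inputs.
- If $s=1$, use those that put it above them.
- If $s,w\ge2$, choose a minimal term $T$ meeting $a$. Use the accounts that give value 2 to $a$, value 1 to the other buckets meeting $T$, and value 3 to the remaining buckets containing relevant inputs. After the labels starting with 1, the relevant inputs present form a proper subset of $T$, so $f=0$. After those starting with 2, all of $T$ is present. Hence the pivot is in $a$.

For (c), parts (a) and (b) recover the relevant set $S$. If $\min(s,w)=1$, this determines $f$. Otherwise, for each $Z\subseteq S$, Lemma 1 gives at least $\gamma t$ accounts with a stage whose content meets $S$ exactly in $Z$. Since $\eta<\gamma/2$, their majority estimate is $f(Z)$. ∎

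**The two tools.**

The non-adaptive tool uses one batch. Put $n=\lceil k^2M/\delta\rceil$. If $n\ge N$, use $N$ singleton buckets instead. Otherwise choose $\phi$ uniformly at random. It is injective on every output's relevant set except with probability $Mk^2/(2n)\le\delta/2$. Lemma 2(c) gives the bound on $A_{\rm na}$.

The adaptive tool maintains a set $R$, initially empty. In each batch, every input of $R$ has its own bucket and all other inputs share one bucket. All reported inputs are then added to $R$. By Lemma 2(a), $|R|\le kM$ unless a batch fails, and the tool aborts if this bound is exceeded. Hence $\min(N,kM)+1$ buckets suffice.

By Lemma 2(b), each batch finds a new relevant input for every output that still has one outside $R$. After $k$ batches, $R$ contains all relevant inputs, and one more batch returns all the functions. This gives the bound on $A_{\rm ad}$. ∎

## 4. LIMITS OF REUSE

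This section proves the lower bounds of Theorem 1. In all lower bounds we give the tool exact values, since it could add noise itself.

**Few observations.**

Let $f_1$ be a single uniformly random input, and let the other functions be 0. Fix the tool's coins. The answers for $f_1$ in each account are zeros followed by ones. So the whole run is determined by the number of zeros in each of the $t$ accounts. Success requires $(L+1)^t\ge3N/4\ge\sqrt N$, which gives $t\ge\ell/2$.

**Many outputs.**

The successive contents of an account are prefixes of a linear order on $[N]$, which we choose by a fixed rule. A family of orders *separates* two functions if they differ on a prefix of one of the orders.

**LEMMA 3.** *Suppose a list of $m$ pairs of distinct targeting functions is such that any $t$ orders leave some pair unseparated. If a tool with $t$ accounts has error at most $\delta$, then $M<m$. If it is non-adaptive, then also $M/\delta\le2m$.*

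*Proof.* Suppose $M\ge m$. Give output $h\le m$ a random member of pair $h$, and set the remaining functions to 0. Fix the tool's coins. A run determines $t$ orders, and hence a first unseparated pair. Switching to the other member of that pair leaves the run unchanged. This matches the $2^m$ instances into couples with identical runs. The error is therefore at least $1/2$, a contradiction.

For a non-adaptive tool with $M<m$, use a uniformly random selection of $M$ pairs. The orders do not depend on the selection, so it contains an unseparated pair with probability at least $M/m$. Hence $\delta\ge M/(2m)$. ∎

Suppose $\min(s,w)=1$ and $\max(s,w)\ge3$. The Erdős–Szekeres theorem says that any $m^2+1$ distinct numbers contain a monotone subsequence of length $m+1$. Iterate it, as in [11, 9], on $n=2^{2^{t-1}}+1$ inputs. This gives three inputs $a,b,b'$ with $a$ between $b$ and $b'$ in all $t$ orders. Neither of the pairs

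$$(b\vee b',\ a\vee b\vee b'),\qquad(b\wedge b',\ a\wedge b\wedge b')$$

is then separated. One of these two forms belongs to our class. So either $N<n$, or Lemma 3 applies with $m\le n^3$.

Suppose $s,w\ge2$. We use the following halving lemma [6, Lemma 2.1]. For any $t$ orders on $[n]$, there are two disjoint sets of size at least $\lfloor n/2^{t+1}\rfloor$ such that, in each order, one set entirely precedes the other.

With $n=2^{t+2}$, this gives sets $\{a,b\}$ and $\{z,z'\}$ such that no prefix splits both. The functions

$$(a\wedge z)\vee b\qquad\text{and}\qquad(a\wedge z')\vee b$$

differ only on sets that split both. So either $N<n$, or Lemma 3 applies with $m\le n^4$.

In both cases $g(\min(N,M))=O(t)$. For non-adaptive tools, also $g(\min(N,M/\delta))=O(t)$. Together with $t\ge\ell/2$, this completes the proof of Theorem 1. ∎

## 5. RANDOM ORDERS ARE NEARLY OPTIMAL

The halving lemma loses a factor of two for every order. To prove Theorem 3, we must charge only the few orders that matter for a given tuple.

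We do so with an information form of the counting bound from group testing. Entropy arguments for scrambling permutations go back to Füredi [5] and Radhakrishnan [10]. Logarithms and entropies in this section are binary.

Given sets $T_1,\dots,T_m\subseteq[n]$, say that a tuple *covers* a point $x$ if it meets every $T_j$ that contains $x$.

**LEMMA 4.** *Let $\pi(x)$ be the probability that $r\ge1$ independent uniform points cover $x$. For uniform $x$,*

$$\mathbb E\log(1/\pi(x))\le m/r.$$

*Proof.* Call the points $y_1,\dots,y_r$, and let $U\subseteq[m]$ index the sets they meet. By independence and symmetry,

$$r\,I(y_1;U)\le I(y_1,\dots,y_r;U)\le m.$$

Given $y_1=x$, the law of $U$ is supported on the event $U\supseteq\{j:x\in T_j\}$. That event has unconditional probability $\pi(x)$. So the conditional law has relative entropy at least $\log(1/\pi(x))$ with respect to the unconditional one. The average of these relative entropies is $I(y_1;U)$. ∎

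*Proof of Theorem 3.* By reversing all orders if necessary, assume $q\ge p$. Write $<_j$ for the $j$th order.

We use two elementary facts. First, a strict arrangement of independent uniform points is at most as likely as it is under a uniformly random ranking, as one sees by breaking ties at random. Second, if $d\le q$ and $d-1\le q/2$, then

$$
\frac{D}{\binom{p+q-d}{p}}=\prod_{i=0}^{d-1}\Big(1+\frac p{q-i}\Big)\le\Big(1+\frac{2p}q\Big)^d.\tag{1}
$$

*Part (a).* Put $r=\lceil q/(2p)\rceil$. Split $X$ into a point $x$ and the remainder $X'$. Split $Y$ into $Y_0$ and an $r$-tuple $Y_1$. Condition on $X',z,Y_0$, and define

$$J=\{j:X'<_jz<_jY_0\},\qquad T_j=\{v:v<_jz\}\quad(j\in J).$$

If $Y_1$ covers $x$, then no order has $X<z<Y$. Indeed, such an order $j$ would belong to $J$ and have $x\in T_j$, so some entry of $Y_1$ would precede $z$.

By Lemma 4 and Jensen's inequality, the desired probability is at least $2^{-\mathbb E|J|/r}$. For $d=r$, the right side of (1) is at most $3e^{2p(r-1)/q}\le3e$. Also $pr\ge q/2\ge(p+q+1)/6$. Therefore

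$$
\frac{\mathbb E|J|}{r}\le\frac tr\cdot\frac{(p-1)!\,(q-r)!}{(p+q-r)!}
=\frac{t}{pr\binom{p+q-r}{p}}\le\frac{18e\,t}{(p+q+1)D}.
$$

Since $18e<50$, part (a) follows.

*Part (b).* Put $r=\lceil q/(4p)\rceil$. Either $r=1$, or $r<q/(2p)\le q/4$. In both cases (1) applies with $d=2r$, and its right side is at most $9e^{4p(r-1)/q}\le9e$.

Split $Y$ into $Y_0$ and two $r$-tuples $Y_1,Y_2$. For $i=1,2$, let $x_i$ be the $i$th entry of $X$, and let $X^{(i)}$ be $X$ without that entry. Define

$$
J_i=\{j:X^{(i)}<_jY_0\},\qquad T^{(i)}_j=\{v:v\le_j\max\nolimits_jX^{(i)}\}\quad(j\in J_i).
$$

Suppose that, for both $i$, the tuple $Y_i$ covers $x_i$ with respect to the sets $T_j^{(i)}$. We claim that no order has $X<Y$.

Such an order $j$ would belong to $J_1\cap J_2$. One of $x_1,x_2$, say $x_i$, comes no later than the other, so $x_i\in T_j^{(i)}$. Then $Y_i$ has an entry no later than $\max_jX^{(i)}$, contradicting $X<_jY$.

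Given $X$ and $Y_0$, the two covering events are independent. Call their conditional probabilities $\pi_1,\pi_2$. Applying Lemma 4 conditionally on $X^{(i)}$ and $Y_0$, and using $pr\ge q/4$, we get

$$
\mathbb E\log\frac1{\pi_i}\le\frac{\mathbb E|J_i|}{r}
\le\frac{t}{r\binom{p+q-2r-1}{p-1}}
=\frac{t\,(p+q-2r)}{pr\binom{p+q-2r}{p}}\le\frac{72e\,t}{D}.
$$

By Jensen's inequality, $\mathbb E[\pi_1\pi_2]\ge2^{-144e\,t/D}\ge2^{-400t/D}$. ∎

## 6. THE PRICE OF COMPLEX TARGETING

This section proves Theorem 2. For $s,w\ge2$, we have $P\ge B\ge\max(6,s+w)$.

**Part (a): random orders.**

Fill $t$ accounts, one input at a time, in independent uniform orders, as in [8]. Observe each prefix often enough that all values are read correctly with probability $1-\delta/2$. Constant functions are then recognized, so fix a nonconstant $f$. In each order, the input that switches $f$ to 1 is relevant. Let $S$ be the set of these inputs.

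Take a relevant input $x$ and a minimal term $T\ni x$. Form $H$ by choosing an input outside $T$ from each other minimal term. An order with $T\setminus\{x\}<x<H$ puts $x$ in $S$. Each order has this property with probability

$$\frac{(|T|-1)!\,|H|!}{(|T|+|H|)!}\ge\frac1P.$$

Now take a set $Z$ of at most $w$ relevant inputs with $f(Z)=0$. Form $H$ by choosing an input outside $Z$ from each minimal term. An order with $Z<H$ has a prefix that contains $Z$ and has value 0. This has probability at least $1/B\ge1/P$.

There are at most $2^{k+1}$ such requirements per output. If all are met, $f$ is the OR of the terms $Z\subseteq S$, $|Z|\le w$, that lie in no prefix of value 0. Some requirement fails with probability at most $M2^{k+1}e^{-t/P}$. Taking $t=\lceil P\ln(2^{k+2}M/\delta)\rceil$ proves (a).

**Part (b): non-adaptive tools.**

Put $K=M/\delta$, and suppose $t\le(P/100)\log_2K$. Fix the tool's coins, and hence its orders. Independently for each output, draw

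$$f=\Big(z\wedge\bigwedge X\Big)\vee\bigvee Y,\qquad |X|=w-1,\quad|Y|=s-1,$$

using uniformly random distinct inputs. Give the tool $X$, $Y$ and the values of $f$ on all prefixes. It must still find $z$.

Call $z$ *hidden* if no order has $X<z<Y$. By Theorem 3(a), after discarding samples with repetitions, this has probability at least $K^{-1/2}-(s+w)^2/N$.

For hidden $z$, each order shows one of two behaviors. If $z$ precedes the last entry of $X$, then $f=(\bigwedge X)\vee\bigvee Y$ on its prefixes. Otherwise an entry of $Y$ precedes $z$, and $f=\bigvee Y$ on its prefixes.

Given $X$ and $Y$, the hidden inputs therefore produce at most $2^t$ different views. A decoder is right on at most one input per view. So the least possible error on one output is at least

$$K^{-1/2}-\frac{(s+w)^2}{N}-\frac{2^t}{N-s-w+2}\ge\frac{K^{-1/2}}2,$$

where we used $N\ge K^P$ and $K\ge B^{10}$.

The hidden functions and their views are independent across outputs, so the optimal success probabilities multiply. The overall error is at least

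$$1-e^{-MK^{-1/2}/2}=1-e^{-\delta\sqrt K/2}\ge1-e^{-2\delta}>\delta.$$

This contradiction proves (b).

**Part (c): adaptive tools.**

Section 4 covers $s=w=2$. In every other case we use one of the following pairs, built from disjoint sets with $|X|=p$ and $|Y|=q$.

- If $s\ge w$, take $(p,q)=(w,s-1)$ and the functions $\bigvee Y$ and $(\bigwedge X)\vee\bigvee Y$.
- If $s<w$, take $(p,q)=(w-1,s)$ and the functions $\bigwedge X$ and $(\bigwedge X)\wedge\bigvee Y$.

In both cases the functions belong to our class, $p,q\ge2$, and $\binom{p+q}p\ge B/2$. An order separates the pair only if $X<Y$.

Put $K=\min(N,M)$ and $n=\lceil\sqrt K\rceil$. Suppose $t\le(B/8000)\log_2K$. Draw the pair at random using distinct inputs in $[n]$. By Theorem 3(b), any fixed $t$ orders leave it unseparated with probability at least

$$K^{-0.1}-\frac{(s+w)^2}{2n}\ge\frac{K^{-0.1}}2.$$

Now draw $K$ pairs independently. Fixed orders separate all of them with probability at most $\exp(-K^{0.9}/2)$. There are at most $\exp(tn\ln n)$ choices of $t$ orders on $[n]$, and

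$$tn\ln n\le\frac{K^{0.6}(\log_2K)^2}{4000}<\frac{K^{0.9}}2.$$

Hence some list of $K\le M$ pairs is not fully separated by any $t$ orders. By Lemma 3, no tool with $t$ accounts succeeds. ∎
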